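# The Complexity of Smoothing in Imprecise Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior probabilities in a hidden Markov model depend on parameters that are rarely known exactly. An imprecise hidden Markov model lets each local distribution vary in its own set, and inference under strong independence asks for the resulting range of a posterior. Filtering in these models takes polynomial time. Mauá, de Campos, Benavoli, and Antonucci (2014) left the complexity of general inference open. We show that it is NP-complete and locate the boundary of tractability. Three hidden states suffice for hardness, whereas two are tractable. One observation after the query time also suffices when the number of states is unrestricted. Hardness persists for a single fixed, nearly uniform model whose only input is the observation sequence, and for $\varepsilon$-contamination at every fixed level. With $k$ states and a fixed number $L$ of observations after the query, we approximate the upper posterior odds within a factor $k^L$ in polynomial time. This exponent is optimal unless P = NP. The hardness results extend to robust classification with sum-product networks.

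## 1. Introduction

Hidden Markov models (HMMs) describe sequences whose underlying state cannot be observed. They are used in speech recognition, biological sequence analysis, and disease monitoring. Their parameters are estimated from limited data, and a posterior probability can be sensitive to the estimation error. A user may therefore need the whole range of posteriors that plausible parameter values produce.

An imprecise HMM replaces each initial, transition, and emission distribution by a set of distributions. Under *strong independence*, the model represents every ordinary HMM obtained by choosing one distribution from each set (Cozman 2000). Mauá et al. (2013, 2014) showed that posterior bounds for the last state can be computed in polynomial time. They left open the complexity of other queries. These are the smoothing queries, in which some observations follow the state of interest. We settle this question.

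### 1.1. Smoothing and Shared Parameters

Posterior odds compare the probability of the observations under a hypothesis with their probability under its complement. In filtering, the two are distinguished only at the last step, and a backward recursion finds the best value of every earlier parameter. In smoothing, paths from both sides can merge after the query time and then use the same parameters. A change that favors the hypothesis can also favor its complement.

The known hardness result for tree-shaped networks does not cover this case. In a tree, many branches can depend directly on the query variable. A chain could remember that variable in its state, but each of its values would then have separate parameters, and the conflict would disappear. A reduction for chains must carry its information through paths that merge.

### 1.2. Contributions

We write $k$ for the number of hidden states and call the number of observations after the query time the *lag*.

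1. We prove that smoothing is NP-complete with three hidden states, and also at lag one. This completes the classification by number of states and lag.

2. We construct one time-homogeneous model for which smoothing is NP-complete when the observation sequence is the only input. It has a single imprecise row, and its transition and emission probabilities can be arbitrarily close to uniform.

3. We prove NP-completeness when every local distribution is $\varepsilon$-contaminated, for each fixed rational $\varepsilon\in(0,1)$.

4. We determine the approximability of the posterior odds at every fixed lag $L$. A factor $k^L$ is achievable in polynomial time, and a factor $k^{(1-\delta)L}$ is NP-hard. At lag one, it is already NP-hard to tell whether the upper posterior is near zero or near one.

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results and explains the constructions. Section 5 applies them to sum-product networks, and Section 6 discusses their scope. The appendix contains all proofs.

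## 2. Related Literature

Our results connect inference in credal networks, robust probabilistic circuits, and comparisons between values in uncertain decision processes.

### 2.1. Credal Networks

Under strong independence, inference is polynomial in polytrees with binary variables (Fagiuoli and Zaffalon 1998) and NP-hard in general polytrees (da Rocha and Cozman 2002). Mauá et al. (2013, 2014) are the closest earlier work. They reduce Partition to inference in trees with at most ternary variables, and they give the polynomial result for the last state of an HMM. We also use Partition, but our construction must work on a chain.

Mauá et al. (2012) give a fully polynomial approximation scheme when the treewidth and the number of values per variable are bounded. It covers HMMs with fixed $k$. We show that the bound on $k$ cannot be removed, even with two time steps.

Epistemic irrelevance is a weaker assumption that permits polynomial inference in trees (de Cooman et al. 2010) and efficient estimation of state sequences (De Bock and de Cooman 2014). It lets the chosen distributions depend on the past. Its posterior intervals contain those studied here.

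### 2.2. Robust Probabilistic Circuits

Mauá et al. (2018) study sum-product networks with imprecise weights. They compute posterior bounds for one variable in polynomial time when each internal node has at most one parent. Mattei et al. (2020) obtain an exact conditional algorithm for singly connected credal sentential decision diagrams. We show that sharing nodes makes the sum-product problem hard for one binary class variable.

### 2.3. Differences of Values under One Model

Robust dynamic programming optimizes one value over independently varying transition rows (Givan et al. 2000, Nilim and El Ghaoui 2005). Optimizing the difference of two values under the same rows is NP-hard (Petrik et al. 2016). Song and Marrero (2026) encode a graph cut in such a difference for interval models. Our contamination proof also uses their device of encoding a cut through uncertain probabilities shared by two values. These earlier reductions use growing state spaces and uncertainty sets tailored to individual rows. We obtain hardness with a constant number of states, and separately with one contamination level for all rows.

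## 3. Problem Setting

We first define the model and the inference task. We then record two standard facts used throughout.

### 3.1. Imprecise Hidden Markov Models

Hidden states $X_0,\dots,X_T$ take values in $[k]=\{1,\dots,k\}$. Each emits one symbol, and the observed sequence is $o=(o_0,\dots,o_T)$. An *interval set* is a nonempty set of probability vectors defined by rational lower and upper bounds on each coordinate. It is *precise* if it has one element.

**Definition 1 (Imprecise HMM).** An imprecise HMM specifies interval sets for the initial distribution, for each transition row $P_t(x,\cdot)$ from time $t-1$ to time $t$, and for each state's emission distribution at each time. A *selection* chooses one element from every set. The model is *homogeneous* if the transition and emission sets do not depend on time.

As usual under strong independence, a selection chooses separately at different times, even in a homogeneous model. An emission distribution matters only through the probability $e_t(x)$ that state $x$ emits $o_t$. This number ranges over an interval.

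For a selection, the backward vectors $v_t(x)=p(o_t,\dots,o_T\mid X_t=x)$ satisfy
$$v_T=e_T,\qquad v_{t-1}=\operatorname{diag}(e_{t-1})P_tv_t. \tag{1}$$

### 3.2. Posterior Odds

A query consists of a time $q$ and a set $B\subseteq[k]$. Its lag is $L=T-q$. Define
$$N=p(X_q\in B,\,o),\qquad D=p(X_q\notin B,\,o),\qquad R=\max_{\text{selections}}N/D.$$
We require $D>0$ for every selection, so no result depends on conditioning on a null event. The upper posterior of $B$ is $R/(1+R)$, and the lower posterior of its complement is $1/(1+R)$. Allowing mixtures of the joint distributions leaves these bounds unchanged.

**Definition 2 (Smoothing).** Given a model, observations, a query, and a rational $r>0$, *smoothing* asks whether $R\ge r$. An algorithm solves it *within factor* $F\ge1$ if it accepts whenever $R\ge Fr$ and rejects whenever $R<r$.

### 3.3. Basic Properties

A *vertex selection* chooses a vertex of every interval set. Write $\alpha_q(x)=p(X_q=x,o_0,\dots,o_{q-1})$.

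**Lemma 1 (Vertices and prefixes).**

(i) Vertex selections attain both $R$ and the maximum of $N-rD$. Consequently, smoothing belongs to NP.

(ii) For any rational vector $f$, the maximum of $\sum_x\alpha_q(x)f(x)$ over selections can be computed in polynomial time.

Part (ii) is the robust dynamic programming recursion behind polynomial filtering. All the difficulty therefore lies after the query time.

## 4. Solution Methods and Theoretical Analysis

We begin with exact inference in small state spaces. We then treat contamination and approximation, and end with the resulting classification.

### 4.1. Three Hidden States

With two states, the attainable backward vectors lie in a planar cone, and its two extreme rays summarize them. The following theorem shows that one more state makes inference hard.

**Theorem 1 (Three states).** Smoothing is NP-complete for $k=3$. This holds with two observation symbols, precise initial and emission distributions, $|B|=1$, and $r=1$.

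The reduction represents a backward vector by a point $(x,y)$ on the parabola $y=x^2$. A precise step moves the point along the parabola. An imprecise step may exchange two states, which reflects $x$. Alternating these steps produces signed sums of given integers, and a tangent line tests whether one sum is zero.

An exchange requires two rows to make matching choices, although their sets are independent. We enforce the match geometrically. When $|x|$ is large, a mismatch moves the point so far above the parabola that later steps cannot return it to the tangent line.

### 4.2. A Fixed Model

Theorem 1 stores its instance in time-varying parameters. In applications, one homogeneous model is usually applied to many sequences. The next theorem shows that the sequence alone can carry the difficulty.

**Theorem 2 (A fixed, nearly uniform model).** For every rational $\eta\in(0,1)$, there is a homogeneous imprecise HMM with 30 states and six symbols that has the following properties.

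(i) One transition row is imprecise, and all other distributions are precise.

(ii) Every admissible transition probability lies in $[(1-\eta)/30,(1+\eta)/30]$, and every emission probability lies in $[(1-\eta)/6,(1+\eta)/6]$.

(iii) For $r=1$ and a fixed query about $X_0$, smoothing is NP-complete with $o$ as the only input.

Differences between paired states store signed registers, and each observed symbol applies a linear operation to them. The simulation of signed matrices by stochastic matrices follows Turakainen (1969). The imprecise row supplies the choice of sign.

### 4.3. Uniform Contamination

The $\varepsilon$-contamination of a nominal distribution $p$ consists of all $(1-\varepsilon)p+\varepsilon p'$ with $p'$ an arbitrary distribution. It is an interval set and a standard model for sensitivity analysis. Applying it to every distribution removes the precise rows used above.

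**Theorem 3 (Uniform contamination).** Fix a rational $\varepsilon\in(0,1)$. Smoothing is NP-complete when every initial, transition, and emission set is an $\varepsilon$-contamination, even with two observation symbols.

We start from a model in which many selections maximize $N$ and minimize $D$ simultaneously. They encode assignments to the vertices of a graph. A small change to the last transition makes the two sides share some emission probabilities, which breaks the tie in favor of a maximum cut.

### 4.4. Approximation at Fixed Lag

Online systems often wait for only a few observations before revising a state estimate. The following theorem gives the best polynomial-time guarantee in this setting.

**Theorem 4 (Approximation threshold).**

(i) Smoothing can be solved within factor $k^L$ in time $(2k^2)^L$ times a polynomial in the input length.

(ii) For every fixed $L\ge1$ and $\delta\in(0,1)$, solving it within factor $k^{(1-\delta)L}$ is NP-hard.

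(iii) For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish an upper posterior of at most $\delta$ from one of at least $1-\delta$, even when $T=1$.

The algorithm keeps a single path after the query time in the numerator and retains the whole denominator. Only parameters on that path then affect both sides, and their optimal values can be enumerated. Keeping the best path loses a factor of at most $k^L$. For the lower bound, we construct a model whose upper odds are proportional to the $L$th power of a graph's independence number.

Together with the known tractable cases, these results give a complete classification.

**Corollary 1 (Classification by states and lag).** Restrict smoothing to $k\le k_0$ and $L\le L_0$, where either bound may be infinite. The problem is polynomial if $k_0\le2$, if $L_0=0$, or if both bounds are finite. In every other case it is NP-complete.

## 5. Robust Classification with Sum-Product Networks

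A sum-product network is a rooted acyclic graph of weighted sum nodes, product nodes, and indicator leaves. The children of a sum node involve the same variables, and the children of a product node involve disjoint variables. In a *credal* sum-product network, each sum node's weights range independently over a set of probability vectors. The task is to bound the posterior of a class variable $Y$ given all other variables.

**Corollary 2 (Networks with shared nodes).** Consider credal sum-product networks over binary variables.

(i) For every fixed rational $\varepsilon\in(0,1)$, deciding whether the upper posterior of $Y=1$ reaches a given threshold is NP-hard when every sum node is $\varepsilon$-contaminated.

(ii) For every fixed $\delta\in(0,1/2)$, distinguishing an upper posterior of at most $\delta$ from one of at least $1-\delta$ is NP-hard for constant-depth networks with interval weights.

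By part (ii), certifying that a prediction holds under all admissible weights is coNP-hard. The single-parent condition of Mauá et al. (2018) therefore cannot be dropped unless P = NP.

## 6. Discussion and Conclusions

Filtering and smoothing have comparable costs in an ordinary HMM. Under strong independence, their complexities separate at the first possible values of both parameters: three states and lag one. Homogeneity, narrow intervals, and nearly uniform transitions do not restore exact tractability.

The results concern different levels of accuracy. The reductions for Theorems 1–3 use exponentially small differences in the posterior. For Theorems 1 and 2, hardness at inverse-polynomial accuracy is ruled out by the approximation scheme of Mauá et al. (2012), unless P = NP. Theorem 4 shows that even coarse estimates are hard once the state space grows.

We do not determine the smallest number of states for a hard homogeneous model, or the approximability under uniform contamination. Requiring a selection to use the same transition matrix at every time defines a different problem, which we do not treat.

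## Appendix: Proofs and Constructions

We use three published hardness results.

- Partition is NP-complete. It asks whether positive integers $d_1,\dots,d_n$ admit signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_id_i=0$ (Garey and Johnson 1979).
- Deciding whether a graph has a cut of size at least $K$ is NP-complete (Garey and Johnson 1979).
- For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number $\operatorname{ind}(G)\ge n^{1-\zeta}$ from those with $\operatorname{ind}(G)\le n^\zeta$ (Håstad 1999, Zuckerman 2007).

Except in A.3, our constructions use two symbols and observe the same symbol at every time. We specify their emissions through $e_t(x)$.

### A.1. Vertices and prefixes

*Proof of Lemma 1.* Each local distribution occurs at most once in the probability of a path. Hence $N-rD$ is affine in each distribution when the others are fixed, and we can move them to vertices one at a time without decreasing it. The maximum $R$ exists by compactness. Taking $r=R$ shows that a vertex selection attains it. Vertices have polynomial encoding length, so they are certificates for $R\ge r$.

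For part (ii), put $f_q=f$ and
$$f_{t-1}(x)=\max_{e_{t-1}(x),\,P_t(x,\cdot)}e_{t-1}(x)\,\langle P_t(x,\cdot),f_t\rangle .$$
Different states use independent parameters, and all weights are nonnegative. By induction, one selection maximizes all coordinates simultaneously. The answer is the maximum of $\langle\pi,f_0\rangle$ over initial distributions $\pi$.

A linear function is maximized over an interval set by *greedy allocation*: start at the lower bounds and assign the remaining mass in decreasing order of the coefficients, up to the upper bounds. After optimizing the row, we choose the emission endpoint according to the sign of the result. All steps take polynomial time. ∎

### A.2. Three hidden states

*Proof of Theorem 1.* We reduce from Partition and describe the steps in the order in which (1) applies them.

A nonnegative rational matrix without a zero row is a positive multiple of $\operatorname{diag}(e)P$, where $P$ is stochastic and $e\in(0,1]^3$. To see this, normalize the rows and divide the row sums by their maximum. Such a matrix is therefore one precise step. Likewise, any positive rational vector is a multiple of an admissible $e_T$. We omit these scalar factors because they are common to $N$ and $D$.

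*Coordinates.* Let $W=\sum_id_i$ and $\Lambda=4(n+1)W$. For $0\le i\le n$, put
$$s_i=3W-2\sum_{j\le i}d_j,\qquad c_i=\sum_{j\le i}d_j(s_j-d_j).$$
Then $W\le s_i\le3W$, $s_n=W$, and $c_n\le3W^2$. After $i$ rounds, we write the backward vector uniquely as
$$(a,b,1)=(y+s_ix+c_i,\;y-s_ix+c_i,\;1).$$
Define $\Phi=y-x^2$. We start with $(x,y)=(\Lambda,\Lambda^2)$, which gives a positive vector and $\Phi=0$. Each round consists of a choice step followed by a precise step.

*Choice step.* Rows 1 and 2 each range over all distributions on $\{1,2\}$. Row 3 is $(0,0,1)$, and all emission probabilities are one. By Lemma 1, we need only consider the four vertex choices. In round $i$, they send $(x,y)$ to
$$(x,y),\qquad(-x,y),\qquad(0,\,y+s_{i-1}x),\qquad(0,\,y-s_{i-1}x).$$
The first two preserve $\Phi$. We call the last two *mismatches*. A mismatch changes $\Phi$ by at least
$$|x|\,(|x|-3W)\ \ge\ -9W^2/4. \tag{2}$$

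*Precise step.* With $d=d_i$, $s=s_{i-1}$, and $s'=s_i=s-2d$, apply
$$\begin{pmatrix}1&0&2ds'\\ 2d/s&s'/s&0\\ 0&0&1\end{pmatrix}.$$
The first two coordinates become $y+sx+c_{i-1}+2ds'$ and $y+(4d-s)x+c_{i-1}$. These equal $y'+s'x'+c_i$ and $y'-s'x'+c_i$ for
$$x'=x+d,\qquad y'=y+2dx+d^2.$$
Thus the precise step preserves $\Phi$.

*Selections without a mismatch.* We have $\Phi=0$ and $|x|\ge\Lambda-W$ throughout. Let $\sigma_i$ be the sign of $x$ after the $i$th choice step. Every sign sequence is possible. Round $i$ adds $\sigma_id_i$ to $|x|$, so the final value is $x=\sigma_n(\Lambda+\sum_i\sigma_id_i)$. Negating a solution of Partition gives another solution. Hence $x=\Lambda$ is attainable exactly when the instance is positive.

*Selections with a mismatch.* At the first mismatch, $|x|\ge\Lambda-W$. By (2), $\Phi$ increases by at least $(\Lambda-4W)^2=16n^2W^2$. Later mismatches decrease it by at most $9nW^2/4$ in total. The final value of $\Phi$ is therefore positive.

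*Query.* After round $n$, we have $x=(a-b)/(2W)$ and $y=(a+b)/2-c_n$. It follows that
$$\Phi+(x-\Lambda)^2=y-2\Lambda x+\Lambda^2=-\Big(\frac\Lambda W-\frac12\Big)a+\Big(\frac\Lambda W+\frac12\Big)b+(\Lambda^2-c_n).$$
Choose the initial distribution proportional to the positive vector
$$\big(\Lambda/W-\tfrac12,\ \ \Lambda/W+\tfrac12,\ \ \Lambda^2-c_n\big),$$
and let $q=0$ and $B=\{1\}$. State 3 ensures $D>0$. The difference $D-N$ is a positive multiple of $\Phi+(x-\Lambda)^2$. This is nonnegative at every vertex selection and vanishes at one exactly when Partition has a solution. Thus $R\ge1$ exactly in that case. All numbers have polynomial encoding length. ∎

### A.3. A fixed model

*Proof of Theorem 2.* We construct a model that operates on six signed registers, and then encode Partition in its observations.

*States and emissions.* The alphabet consists of four operations, $\mathcal O=\{\mathsf{add},\mathsf{double},\mathsf{half},\mathsf{flip}\}$, and two further symbols, $\mathsf{start}$ and $\mathsf{pad}$. There are 15 *cells*: the pairs $(\rho,h)\in\{u,x,y\}\times\mathcal O$, and three cells $w,z,g$. Each cell $j$ has two states $j^+$ and $j^-$. The *signal* of a vector $v$ is $\hat v(j)=v(j^+)-v(j^-)$.

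Both states of $(\rho,h)$ emit $h$ with probability $(1+\eta)/6$ and $\mathsf{pad}$ with probability $(1-\eta)/6$. State $g^+$ emits $\mathsf{start}$ with probability $(1+\eta)/6$ and $\mathsf{pad}$ with probability $(1-\eta)/6$. All other emission probabilities are $1/6$. Thus, emitting $o\in\mathcal O$ multiplies the signal at $(\rho,h)$ by $(1+\eta\mathbf 1\{h=o\})/6$, and the signals at $w,z,g$ by $1/6$.

*Transitions.* For a $15\times15$ matrix $C$ specified below, set
$$P(j^-,i^\pm)=\tfrac1{30},\qquad P(j^+,i^\pm)=\tfrac1{30}\pm\gamma C(j,i).$$
Every row sums to one, and $\widehat{Pv}=\gamma C\hat v$. A sufficiently small rational $\gamma>0$ gives property (ii).

For each operation $o$, let $A_o$ be the following linear map from $(u,x,y)$ to $(u,x,y,w)$.

| Operation | Image of $(u,x,y)$ |
|---|---|
| $\mathsf{add}$ | $(u,\ x+u,\ y+2x+u,\ 0)$ |
| $\mathsf{double}$ | $(u,\ 2x,\ 4y,\ 0)$ |
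| $\mathsf{half}$ | $(u,\ x/2,\ y/4,\ 0)$ |
| $\mathsf{flip}$ | $(u,\ 0,\ y,\ x)$ |

The four cells $(\rho,h)$ of a register have identical rows in $C$, so we index rows by registers. For $\rho'\in\{u,x,y,w\}$ and $\rho\in\{u,x,y\}$, define four entries by
$$\sum_{h\in\mathcal O}C\big(\rho',(\rho,h)\big)\,(1+\eta\mathbf 1\{h=o\})=A_o(\rho',\rho)\qquad(o\in\mathcal O).$$
This system has a unique rational solution because $\mathbf 1\mathbf 1^\top+\eta I$ is invertible. Set $C(u,g)=C(x,z)=1$ and $C(z,w)=\xi\in[-1,1]$. All remaining entries are zero. Only the row of $z^+$ depends on $\xi$. It varies in two coordinates with a fixed sum, so it ranges over an interval set. This gives property (i).

*Register updates.* Put $b_t=P_{t+1}v_{t+1}$. Its signal agrees on the four cells of each register, so we write it as $(u,x,y,w,z,g)$. If $o_t\in\mathcal O$, the passage from $\hat b_t$ to $\hat b_{t-1}$ acts as follows, up to the positive factor $\gamma/6$:

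- it applies $A_{o_t}$;
- it adds the old $g$ to $u$ and the old $z$ to $x$;
- it sets $z$ to $\xi_t$ times the old $w$, and sets $g=0$.

Let $o_T=\mathsf{start}$. Then $\hat v_T$ is positive at $g$ and zero elsewhere. Hence $\hat b_{T-1}$ is a positive multiple of $(1,0,0,0,0,0)$.

*Encoding.* We list symbols backward in time and consider signals $(1,x,y,0,0,0)$.

The block $\mathsf{half}^j\,\mathsf{add}\,\mathsf{double}^j$ maps $(x,y)$ to $(x+2^j,\ y+2^{j+1}x+4^j)$. One block for each nonzero binary digit of $d_i$ therefore adds $d_i$ to $x$ and preserves $y=x^2$.

The block $\mathsf{flip}\,\mathsf{double}\,\mathsf{half}$ moves $x$ through $w$ and $z$ and back. It maps $(x,y)$ to $(\xi x,y)$, where $\xi$ is the choice at its middle step. At a vertex selection, $\xi=\pm1$, so it also preserves $y=x^2$. Both kinds of block end with $w=z=g=0$.

For $i=1,\dots,n$, add $d_i$ and then apply the sign block. Use these symbols as $o_{T-1},\dots,o_1$, and put $o_0=\mathsf{add}$. The sequence has polynomial length. At vertex selections, the register $y$ of $\hat b_0$ takes exactly the values $(\sum_i\sigma_id_i)^2$, up to a common positive factor.

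Let the initial distribution be uniform on the two states of $(y,\mathsf{add})$, and let $B=\{(y,\mathsf{add})^-\}$. Then $D>0$, and $D-N$ is a positive multiple of $y$. By Lemma 1, $R\ge1$ exactly when Partition has a solution. ∎

### A.4. Uniform contamination

*Proof of Theorem 3.* Let $G$ have vertex set $[n]$ and edge set $E$, and let $1\le K\le|E|$ be the target cut size. We analyze a base model and then perturb its last transition.

*Base model.* Put $T=n+2$. The states are two hubs $h_+,h_-$, two bright states $f_0,f_1$, a dark state $\bot$, carriers $c_{i,0},c_{i,1}$ for $i\in[n]$, and an arc state $a_{ij}$ for each ordered pair with $\{i,j\}\in E$. The nominal initial distribution is uniform on the hubs. The query is $q=0$ and $B=\{h_+\}$.

The nominal emission probability is one at bright states, zero at $\bot$, and $1/2$ at all other states, which we call *ordinary*. After contamination, the emission interval $[l_x,u_x]$ is respectively
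$$[1-\varepsilon,1],\qquad[0,\varepsilon],\qquad[l,u]=\Big[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2\Big].$$

Nominal transitions are deterministic. State $f_b$ at time $i\in[n]$ moves to $c_{i,b}$, and at other times it moves to $h_+$. The dark state moves to $h_+$. Every ordinary state stays in place. Thus, every nominal transition ends at an ordinary state.

A vertex selection chooses an endpoint of each emission interval. It also chooses one *target* for the free mass $\varepsilon$ in each row and in the initial distribution.

*Regular selections.* Put $\lambda=(1-\varepsilon)u+\varepsilon$ and $\mu=(1-\varepsilon)l$. Induction in (1) gives $l_x\mu^{T-t}\le v_t(x)\le u_x\lambda^{T-t}$. Each hub has initial probability in $[l,u]$, so
$$N\le N_0:=u^2\lambda^T,\qquad D\ge D_0:=l^2\mu^T.$$
Call a vertex selection *regular* if both equalities hold in the base model. Only bright states have $u_x=1$, and only $\bot$ has $l_x=0$. Tracing equality through the induction shows that regularity is equivalent to three conditions.

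1. The initial target is $h_+$.
2. Every time–state pair reachable from $h_+$ uses its upper emission probability and, before time $T$, a bright target.
3. State $h_-$ always uses its lower emission probability and, before time $T$, the target $\bot$. The emission probability of $\bot$ is zero at times $1,\dots,T$.

These conditions are compatible because the last two concern disjoint states. They leave the emissions of arc states free.

Consider a regular selection. Define the mass of a state at time $t$ as its joint probability with $o_0,\dots,o_t$. Paths from $h_+$ have total mass $u^2\lambda^t$. The bright states at time $i\in[n]$ therefore have total mass $\varepsilon u^2\lambda^{i-1}$. Let $\theta_i\in[0,1]$ be the fraction of it at $f_1$. At time $n+1$, the masses of $c_{i,1}$, $c_{i,0}$, and $h_-$ are $w_i\theta_i$, $w_i(1-\theta_i)$, and $w_0$, where
$$w_i=\varepsilon u^2\lambda^{i-1}\big((1-\varepsilon)u\big)^{n+1-i},\qquad w_0=l^2\mu^{n+1}.$$
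Every $\theta\in\{0,1\}^n$ arises from a regular selection.

*Perturbation.* Let $\nu$ be the denominator of $\varepsilon$ and put $Q=(2\nu)^{2T+2}$. In the base model, $N$ and $D$ are multiples of $1/Q$ at every vertex selection. With $w=\min_{0\le i\le n}w_i$, define $\kappa$ and $r$ by
$$\kappa=\frac{wD_0}{8|E|Q},\qquad N_0-rD_0=\varepsilon(1-\varepsilon)\kappa\,(2|E|-K). \tag{3}$$
Since $N_0-D_0\ge1/Q$, we have $1\le r\le1/D_0$.

Change the last nominal transition as follows. For every arc state $a_{ij}$, redirect to it

- probability $\kappa/w_i$ from the self-loop of $c_{i,1}$,
- probability $\kappa/w_j$ from the self-loop of $c_{j,0}$, and
- probability $\kappa/(rw_0)$ from the self-loop of $h_-$.

At most $2|E|\kappa/w<1$ is redirected in any row. The contaminated version of this model is our instance. It has polynomial encoding length and satisfies $D>0$. We identify its vertex selections with those of the base model through their targets and emission endpoints.

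*Irregular selections.* In the base model, such a selection has $N\le N_0-1/Q$ or $D\ge D_0+1/Q$. Hence $N-rD\le2|E|\kappa-1/Q$ there. The perturbation changes each of $N$ and $D$ by at most $2|E|\kappa/w$. In the final model,
$$N-rD\le2|E|\kappa\Big(1+\frac{1+r}w\Big)-\frac1Q\le\frac{6|E|\kappa}{wD_0}-\frac1Q<0.$$

*The cut.* Under a regular selection, $a_{ij}$ receives mass $(1-\varepsilon)\kappa(1+\theta_i-\theta_j)$ from paths counted in $N$, before its emission. It receives mass $(1-\varepsilon)\kappa/r$ from paths counted in $D$. In the base model, these masses had final emission probabilities $u$ and $l$. They now share one probability, either $u$ or $l$.

Since $u-l=\varepsilon$, the better choice changes $N-rD$ by
$$-\varepsilon(1-\varepsilon)\kappa\,\min\{1,\ 1+\theta_i-\theta_j\}.$$
The two minima belonging to an edge sum to $2-|\theta_i-\theta_j|$. By (3), the best arc emissions give
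$$N-rD=\varepsilon(1-\varepsilon)\kappa\Big(\sum_{\{i,j\}\in E}|\theta_i-\theta_j|-K\Big).$$
The sum is convex in $\theta$, so its maximum over $[0,1]^n$ occurs at a binary vector and equals the maximum cut size. Therefore $R\ge r$ exactly when $G$ has a cut of size at least $K$. ∎

### A.5. Approximation at fixed lag

*Proof of Theorem 4.* We give the algorithm first and then one reduction for both lower bounds.

*Part (i).* If $L=0$, choose upper emission probabilities on $B$ and lower ones outside $B$ at time $q$, and apply Lemma 1(ii).

Suppose $L\ge1$. For a path $\omega=(\omega_{q+1},\dots,\omega_T)$, let $N_\omega$ be the contribution to $N$ of trajectories that follow $\omega$ after time $q$. Then
$$\max_\omega N_\omega\le N\le k^L\max_\omega N_\omega.$$
The algorithm accepts if $N_\omega-rD\ge0$ for some path and selection. It accepts when $R\ge k^Lr$ and rejects when $R<r$. It remains to maximize $N_\omega-rD$ for a fixed path.

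Take an optimal selection. For $t=T,T-1,\dots,q+1$, replace the outgoing rows (when $t<T$) and the emissions at time $t$ one at a time, as follows.

- A state $x\ne\omega_t$ does not contribute to $N_\omega$. Its lower emission probability is optimal, as is a row $p$ minimizing $\langle p,v_{t+1}\rangle$.
- The objective is affine in $e_t(\omega_t)$, so one of its two endpoints is optimal.
- As a function of the row $p$ leaving $\omega_t$, the objective is a constant plus $c\,p(\omega_{t+1})-c'\langle p,v_{t+1}\rangle$, with $c,c'\ge0$. Greedy allocation can order the states other than $\omega_{t+1}$ by increasing $v_{t+1}$. Inserting $\omega_{t+1}$ in each of the $k$ positions gives $k$ candidates, one of which is optimal.

Each replacement preserves optimality and leaves later parameters unchanged. The candidates at time $t$ depend only on $v_{t+1}$. Enumerating them backward therefore gives at most $(2k)^L$ cases, one of which extends to an optimal selection.

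Each case fixes $v_{q+1}$ and the product $g$ of the emission and transition probabilities along $\omega$. The objective becomes $\sum_x\alpha_q(x)f(x)$, where
$$f(x)=\begin{cases}g\,e_q(x)P_{q+1}(x,\omega_{q+1}),&x\in B,\\ -r\,e_q(x)\langle P_{q+1}(x,\cdot),v_{q+1}\rangle,&x\notin B.\end{cases}$$
Each $f(x)$ has its own parameters and a nonnegative weight. We maximize these coordinates separately and apply Lemma 1(ii). There are $k^L$ paths, which gives the stated running time.

*Part (ii).* Let $G$ have vertex set $[n]$. We may assume that it has no isolated vertex, because adding a vertex adjacent to all others preserves $\operatorname{ind}(G)$. Put $q=0$ and $T=L$. There are $k=2n+1$ states.

- Each *vertex state* $i$ moves uniformly to the vertex states. Its emission probability is one at time zero and ranges over $[0,1]$ afterward.
- Each *test state* $i'$ has an imprecise row. It puts mass in $[0,1]$ on vertex state $i$, mass in $[0,1/\deg i]$ on each neighbor of $i$, and no mass elsewhere. Its emission probability is one before time $L$ and zero at time $L$.
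- A *monitor* moves uniformly to itself and the $n$ test states. Its emission probability is one before time $L$ and $n^{-L}$ at time $L$.

Let $B$ consist of vertex state 1, with initial probability $1/2$. Spread the other half uniformly over the monitor and the test states.

At a vertex selection, let $U_t$ be the set of vertex states with $e_t(i)=1$, for $1\le t\le L$. Put $m_t=\prod_{j=t}^L(|U_j|/n)$ and $m_{L+1}=1$. Then $v_t(i)=\mathbf 1\{i\in U_t\}\,m_{t+1}$. A path counted in $D$ either stays at the monitor or visits exactly one test state. Consequently,
$$2N=m_1,\qquad 2D=\frac{n^{-L}}{(n+1)^{L+1}}+\sum_{t=1}^L\frac{m_{t+1}}{(n+1)^t}\sum_{i=1}^nP_t(i',U_t).$$

Suppose some $U_t$ contains an edge $\{i,j\}$. The row of $i'$ can put at most $1-1/\deg i$ outside $U_t$, so $P_t(i',U_t)\ge1/n$. Since $m_{t+1}\ge m_1$, we obtain $N/D\le(n+1)^{L+1}$.

Suppose instead that every $U_t$ is independent. Then all terms $P_t(i',U_t)$ can be zero. State $i'$ moves to $i$ when $i\notin U_t$, and uniformly to the neighbors of $i$ otherwise. The largest ratio for these sets is $(n+1)^{L+1}\prod_t|U_t|$. The two cases give
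$$R=(n+1)^{L+1}\operatorname{ind}(G)^L. \tag{4}$$

Apply the independence-number gap with a rational $\zeta\le\delta/4$, and put $r=2(n+1)^{L+1}\lfloor n^\zeta\rfloor^L$. A small independence number gives $R<r$. A large one gives $R\ge r\,n^{(1-2\zeta)L}/2$, which is at least $k^{(1-\delta)L}r$ for large $n$.

*Part (iii).* Take $L=1$ and $\zeta=1/4$. Changing the initial probability of $B$ multiplies $R$ by any desired positive rational. By (4), we can arrange $R=\operatorname{ind}(G)/\lceil\sqrt n\,\rceil$. The two cases then give $R\le n^{-1/4}$ and $R\ge n^{1/4}/2$. For large $n$, the upper posterior is at most $\delta$ in the first and at least $1-\delta$ in the second. ∎

### A.6. Classification

*Proof of Corollary 1.* Outside the listed cases, either $k_0\ge3$ and $L_0=\infty$, or $k_0=\infty$ and $L_0\ge1$. Theorems 1 and 4(ii) give hardness, and Lemma 1 gives membership in NP.

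Lag zero is covered by Theorem 4(i). If $k$ and $L$ are bounded, a bounded number of row vertices and emission endpoints determine $v_q$. We enumerate them and apply Lemma 1(ii).

For $k=2$, we include the argument, which is a special case of Fagiuoli and Zaffalon (1998). Because $D>0$, every attainable $v_t$ with $t\ge q$ is nonzero. We maintain two attainable vectors whose cone contains all others. At each backward step, apply the at most 16 vertex choices to both vectors and keep the images with extreme slopes. Encoding lengths grow additively. Since $N-rD$ is linear in $v_q$, it can be nonnegative exactly when it can be nonnegative at one of the two final vectors. Lemma 1(ii) decides this. ∎

### A.7. Sum-product networks

*Proof of Corollary 2.* We express recursion (1) as a network for an instance with $q=0$ and binary observations.

For each $(t,x)$, create a sum node over the two indicators of observation $t$, with the emission set as its weight set. At time $T$, call this node $V_{T,x}$. For $t<T$, let $V_{t,x}$ be its product with a sum node over $V_{t+1,1},\dots,V_{t+1,k}$, whose weight set is that of $P_{t+1}(x,\cdot)$. The root is a sum node with the initial set as its weight set. Its child for state $x$ is the product of $V_{0,x}$ and the indicator of $Y=\mathbf 1\{x\in B\}$.

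The network has polynomial size and satisfies both conditions on variables. Its sum nodes correspond one-to-one to the local sets of the HMM, so the upper posterior of $Y=1$ equals that of $X_0\in B$. The instances of Theorem 3 give part (i). The instances of Theorem 4(iii) have $T=1$ and give part (ii). ∎
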